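\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}

\title{The state-dependent horizons for which\\ a given sequential test is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The drift of a Wiener process takes one of two values, and an observer maximises the probability of naming it correctly before a random horizon whose distribution depends on that value. We ask which tests can be optimal in such a problem. We show that every test given by two continuous, finite boundaries that enclose the starting point and never meet is optimal for some prior and some pair of positive continuous survival functions, and we find all such priors and pairs. The priors form a compact interval, and each of them comes with exactly one pair of survival functions. These are expressed through exponential moments of the local times of a Brownian motion reflected between the boundaries. The interval is a single point if and only if an explicit series diverges. For the log-likelihood boundaries $\pm\kappa\ln(2+t)$ with $\kappa>0$, this happens precisely when $\kappa\leq1$.
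\end{abstract}

\section{Introduction}

An opportunity that is being evaluated may disappear before the evaluation is over, and how soon it disappears may depend on its quality. Ekstr\"om and Wang \cite{EW} model this by letting an unknown state $\theta\in\{0,1\}$ govern both the drift of an observed diffusion and the survival function $F_\theta$ of a random horizon $\gamma$. Within their set-up we consider the testing problem
\begin{equation}\label{problem}
\sup_{(\tau,d)}\P_\pi(d=\theta,\ \tau\leq\gamma),
\end{equation}
where the observation is a Wiener process with state-dependent drift, $\pi$ is the prior probability of $\theta=1$, $\tau$ is a stopping time and $d$ is the decision made at $\tau$. There is no running cost and no compensation at the horizon, so the risk of losing the opportunity is the only reason to hurry.

Work on such problems starts from the horizon and looks for the stopping boundaries. The examples in \cite{EW} have exponential horizons, and one of them, a hiring problem, is solved for a large class of state-dependent horizons in \cite{CGGK}. For testing in discrete time with a random deadline, see \cite{FY} and \cite{NP}. We go in the opposite direction. A test is described by two functions of time, its boundaries, and a state-dependent horizon is described by two functions of time, $F_0$ and $F_1$. Which pairs of boundaries can be explained by a horizon, and in how many ways?

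Questions of this type go back to Wald and Wolfowitz \cite{WW}, who showed that a probability ratio test with constant boundaries is a Bayes test for suitable losses. Admissibility properties of tests with moving boundaries are studied in \cite{KW} and \cite{EGS}. In \cite{FSS}, symmetric boundaries are rationalised by a time-dependent cost of observation. The closest result that we know of is due to Kruse and Strack \cite{KS}. They treat one boundary on a bounded time interval, and show under regularity and single-crossing conditions that it becomes optimal when a suitable function of time is added to the payoff. That function is unique up to a constant, and it is given in terms of the process reflected at the boundary. We take the idea of reflection from them. In our problem, however, there are two coupled unknown functions, they have to be survival functions, and there is no terminal time from which to work backwards. The last point gives rise to a sharp threshold between uniqueness and non-uniqueness.

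To describe the result, let $a<b$ be continuous real-valued boundaries for the log-likelihood ratio on $[0,\infty)$, with $a(0)<0<b(0)$. No smoothness, monotonicity, symmetry or growth condition is imposed. Survival functions are required to be positive and continuous. Theorem~\ref{main} states that the priors for which some horizon makes the test optimal form a non-empty interval $[\pi_-,\pi_+]\subset(0,1)$, that each of these priors admits exactly one horizon, and that
\begin{equation}\label{series}
\pi_-=\pi_+\quad\Longleftrightarrow\quad
\sum_{n=0}^\infty\Big(\max_{n\leq t\leq n+1}e^{a(t)}+\max_{n\leq t\leq n+1}e^{-b(t)}\Big)=\infty.
\end{equation}
The theorem also gives formulas for the priors and the horizons. Thus optimality places no restriction on the shape of such boundaries, and when the series diverges they reveal the whole triple $(\pi,F_0,F_1)$. When it converges, exactly one parameter is left undetermined. The dependence of the horizon on the state is essential, since a horizon with $F_0=F_1$ can be found only if $a+b$ is constant.

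Sections~\ref{spec} and~\ref{reform} state the problem and translate it into conditions on the value function. In Section~\ref{reflection} we construct a horizon, and in Section~\ref{comparison} we compare two horizons that share an optimal test. The series enters in Section~\ref{all}, which ends with the main theorem. Three examples follow.

\section{Problem specification}\label{spec}

Under $\P_\pi$, where $\pi\in(0,1)$, let $W$ be a standard Brownian motion, and let $(\theta,\gamma)$ be independent of $W$ with
\[\P_\pi(\theta=1)=\pi=1-\P_\pi(\theta=0),\qquad \P_\pi(\gamma>t\,\vert\,\theta=i)=F_i(t).\]
By a \emph{horizon} we mean a pair $(F_0,F_1)$ of positive, continuous and non-increasing functions on $[0,\infty)$ with $F_i(0)=1$. The limits $F_i(\infty)$ may be positive. In contrast with \cite{EW}, differentiability is not required.

The observed process is $X_t=\mu_\theta t+\sigma W_t$, where $\mu_0<\mu_1$. We choose the unit of time so that $(\mu_1-\mu_0)/\sigma=1$. The log-likelihood ratio of the observations is then
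\[L_t=\frac1\sigma\Big(X_t-\frac{\mu_0+\mu_1}{2}t\Big)=\Big(\theta-\frac12\Big)t+W_t.\]
We write $\P_i$ for the law given $\theta=i$, and $\F^X$ for the right-continuous filtration generated by $X$.

A \emph{test} is a pair $(\tau,d)$, where $\tau$ is an $\F^X$-stopping time with values in $[0,\infty]$ and $d$ is an $\F^X_\tau$-measurable variable with values in $\{0,1\}$. Its payoff in \eqref{problem} is
\begin{equation}\label{payoff}
\E_0\left[G_0(\tau)1_{\{d=0\}}\right]+\E_1\left[G_1(\tau)1_{\{d=1\}}\right],
\end{equation}
where
\begin{equation}\label{weights}
G_0=(1-\pi)F_0,\qquad G_1=\pi F_1.
\end{equation}
We call any pair $G=(G_0,G_1)$ of positive, continuous, non-increasing functions on $[0,\infty)$ a pair of \emph{weights}. Through \eqref{weights}, triples $(\pi,F_0,F_1)$ correspond one-to-one to weights with $G_0(0)+G_1(0)=1$.

\begin{remark}
The event $\{\tau=\gamma<\infty\}$ has probability zero. On $\{\tau=\gamma=\infty\}$ we let the observer, who has then learnt $\theta$, collect the reward. This convention does not change the value of the problem (see \eqref{bounded} below), so it has no effect on the optimality of a test that stops almost surely.
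\end{remark}

From now on we fix continuous functions $a,b:[0,\infty)\to\R$ such that
\begin{equation}\label{ab}
a(t)<b(t)\ \text{ for all }t\geq0,\qquad a(0)<0<b(0).
\end{equation}
Let $C=\{(t,x):t\geq0,\ a(t)<x<b(t)\}$, with closure $\overline C$. The \emph{boundary test} $(\tau^*,d^*)$ stops at the first time $\tau^*$ at which $(t,L_t)\notin C$. It decides $d^*=1$ if $\tau^*<\infty$ and $L_{\tau^*}\geq b(\tau^*)$, or if $\tau^*=\infty$ and $L_t\to\infty$. Otherwise $d^*=0$. Our aim is to determine
\[\K:=\{\text{weights }G:\ (\tau^*,d^*)\text{ maximises \eqref{payoff} over all tests}\}.\]
Since \eqref{payoff} is linear in $G$, the set $\K$ is closed under sums and positive multiples.

\section{Reformulation in terms of the value function}\label{reform}

Under $\P_i^{t,x}$, let $L$ start from $x$ at time $t$ and have drift $i-1/2$. Up to time $s$, the density of $\P_1^{t,x}$ with respect to $\P_0^{t,x}$ is $e^{L_s-x}$. Given weights $G$, define
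\begin{equation}\label{V}
V(t,x):=\sup_{(\tau,d):\,\tau\geq t}\Big\{\E_0^{t,x}\left[G_0(\tau)1_{\{d=0\}}\right]+e^x\,\E_1^{t,x}\left[G_1(\tau)1_{\{d=1\}}\right]\Big\}
\end{equation}
and $g(t,x):=\max\{G_0(t),G_1(t)e^x\}$.

\begin{lemma}\label{basic}
The function $V$ is continuous and $V\geq g$. In the variable $x$, $V$ is non-decreasing and $e^{-x}V$ is non-increasing. Moreover,
\begin{equation}\label{bounds}
G_0(\infty)+G_1(\infty)e^x\leq V(t,x)\leq G_0(t)+G_1(t)e^x,
\end{equation}
\begin{equation}\label{bounded}
V(t,x)=\sup_{\tau\geq t\text{ bounded}}\E_0^{t,x}\left[g(\tau,L_\tau)\right],
\end{equation}
and $V(s,L_s)$, $s\geq t$, is a $\P_0^{t,x}$-supermartingale.
\end{lemma}

\begin{proof}
Regard $\tau-t$ and $d$ as functionals of the increments of $L$ after time $t$. The supremum in \eqref{V} is then over a set that does not depend on $(t,x)$, and each term is affine in $e^x$ with non-negative coefficients. This gives the monotonicity and, since the weights are bounded and uniformly continuous, the continuity. Stopping at once gives $V\geq g$, never stopping gives the lower bound in \eqref{bounds}, and the upper bound holds because the weights are non-increasing.

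For a bounded $\tau$, the best decision yields $\E_0^{t,x}[g(\tau,L_\tau)]$. Given an arbitrary test, stop instead at $\tau\wedge T$, and decide by the sign of $L_T$ on $\{\tau>T\}$. Since $L_T\to-\infty$ under $\P_0^{t,x}$ and $L_T\to\infty$ under $\P_1^{t,x}$, the limit of the resulting payoff as $T\to\infty$ is at least the original payoff. This proves \eqref{bounded}. Hence $V(s,L_s)$ is an increasing limit of Snell envelopes on bounded intervals, so it is a supermartingale.
\end{proof}

Consider the following properties of a continuous function $U$ on $[0,\infty)\times\R$.
\begin{itemize}
\item[(P1)] $U(t,x)=G_0(t)$ for $x\leq a(t)$, and $U(t,x)=G_1(t)e^x$ for $x\geq b(t)$.
\item[(P2)] Under every $\P_0^{t,x}$, the process $U(s,L_s)$ is a supermartingale, and stopped at $\tau^*$ it is a martingale.
\item[(P3)] $g(t,x)\leq U(t,x)\leq G_0(t)+G_1(t)e^x$.
\end{itemize}

\begin{proposition}\label{char}
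Weights $G$ belong to $\K$ if and only if some continuous function $U$ satisfies {\rm(P1)--(P3)}. In that case $U=V$, the boundary test is optimal in \eqref{V} for every $(t,x)$, and $V$ is a smooth solution of
\begin{equation}\label{pde}
V_t+\tfrac12V_{xx}-\tfrac12V_x=0\quad\text{in }C.
\end{equation}
\end{proposition}

\begin{proof}
Let $u(t,x)\leq V(t,x)$ be the payoff of the boundary test in \eqref{V}. The function $u$ satisfies (P1). By the strong Markov property and the change of measure, $u(t,x)=\E_0^{t,x}[u(\rho,L_\rho)]$ for all bounded stopping times $t\leq\rho\leq\tau^*$. Applying this to exit times from small rectangles shows that $u$ is smooth in $C$ and solves \eqref{pde}.

Assume that $U$ satisfies (P1)--(P3). Then $U\geq V$ by \eqref{bounded}. On the other hand, $U(t,x)=\E_0^{t,x}[U(\tau^*\wedge T,L_{\tau^*\wedge T})]$ is at most
\begin{align*}
&\E_0^{t,x}\left[G_0(\tau^*)1_{\{d^*=0,\,\tau^*\leq T\}}\right]+G_0(T)\P_0^{t,x}(\tau^*>T)\\
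&\qquad+e^x\,\E_1^{t,x}\left[G_1(\tau^*)1_{\{d^*=1,\,\tau^*\leq T\}}\right]+e^xG_1(T)\P_1^{t,x}(\tau^*>T),
\end{align*}
which tends to $u(t,x)$ as $T\to\infty$. Thus $U=V=u$, and $G\in\K$.

Conversely, let $G\in\K$. For every $t$ we have
\[\E_0\left[u(\tau^*\wedge t,L_{\tau^*\wedge t})\right]=u(0,0)=V(0,0)\geq\E_0\left[V(\tau^*\wedge t,L_{\tau^*\wedge t})\right],\]
so $u=V$ at $(\tau^*\wedge t,L_{\tau^*\wedge t})$ almost surely. Wiener measure has full support. Therefore $L$ leaves $C$ through any given arc of either boundary with positive probability, and for $t>0$ the law of $L_t$ on $\{\tau^*>t\}$ charges every open subinterval of $(a(t),b(t))$. By continuity, $V=u$ on both boundaries and in $C$. The monotonicity in Lemma~\ref{basic} and $V\geq g$ extend this to $x<a(t)$ and to $x>b(t)$. Hence $V=u$ everywhere, and $V$ satisfies (P1)--(P3).
\end{proof}

\begin{remark}\label{strict}
If $G\in\K$, then $C=\{V>g\}$, so $a$ and $b$ are exactly the optimal stopping boundaries. Indeed, for $a(t)<y<x<b(t)$, using at $(t,x)$ the rule that is optimal at $(t,y)$ gives
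\[V(t,x)\geq V(t,y)+(e^x-e^y)\,\E_1^{t,y}\left[G_1(\tau^*)1_{\{d^*=1\}}\right]>G_0(t),\]
and $V(t,x)>G_1(t)e^x$ follows in the same way. The weights are also strictly decreasing, since $G_0(t)\geq\E_0^{t,a(t)}[g(s,L_s)]>G_0(s)$ for $s>t$, and similarly for $G_1$.
\end{remark}

We will often exchange the names of the two states. This \emph{symmetry} acts by
\begin{equation}\label{sym}
\big(G_0,\ G_1,\ a,\ b,\ V(t,x)\big)\longmapsto\big(G_1,\ G_0,\ -b,\ -a,\ e^xV(t,-x)\big).
\end{equation}

\section{A construction by reflection}\label{reflection}

For $(t,x)\in\overline C$ and a continuous path $L$ with $L_t=x$, there is a unique decomposition
\[Y_s=L_s+A_s-B_s\in[a(s),b(s)],\qquad s\geq t,\]
in which $A$ and $B$ are continuous and non-decreasing, $A_t=B_t=0$, and $dA$ and $dB$ are carried by $\{Y=a\}$ and $\{Y=b\}$, respectively. This is the Skorokhod problem in a time-dependent interval, see \cite[Theorem 2.6]{BKR}; note that $b-a$ is bounded away from zero on compact sets. The solution is adapted. By uniqueness, its restriction to a later time interval solves the problem started there, so $Y$ is a Markov process and $e^B$ is a multiplicative functional. Until $Y$ first hits $a$, we have $A=0$ and
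\begin{equation}\label{onesided}
B_s=\sup_{t\leq r\leq s}(L_r-b(r))^+,
\end{equation}
and there is a corresponding formula for $A$ until $Y$ first hits $b$.

\begin{lemma}\label{refl}
{\rm(i)} If $(Y,A,B)$ and $(Y',A',B')$ start from $x<x'$ at the same time and are driven by the same increments, then $0\leq B'-B\leq x'-x$.

{\rm(ii)} Let $\Delta_s=A_s+2B_s+|L_s-x|$ and fix $T$. Then $\E_0^{t,x}[e^{\Delta_s}]$ is bounded over $(t,x)\in\overline C$ and $t\leq s\leq T$, and it tends to $1$ uniformly as $s-t\to0$.
\end{lemma}

\begin{proof}
(i) Before the paths meet, $Y$ is not at $b$ and $Y'$ is not at $a$. Thus $B=A'=0$ and $0\leq Y'-Y=x'-x-A-B'$. After they meet, the paths coincide and $B'-B$ is constant.

(ii) Choose $\delta>0$ and a smooth function $f$ with $a+\delta\leq f\leq b-\delta$ on $[0,T]$, and a smooth function $\chi$ with $\chi(y)=|y|$ for $|y|\geq\delta$. By It\^o's formula for $\chi(Y_s-f(s))$, the difference between $A_s+B_s$ and $\int_t^s\chi'(Y_r-f(r))\,dW_r$ is bounded by a constant. Since $\chi'$ is bounded, every exponential moment of $\Delta_s$ is uniformly bounded.

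Suppose that $L$, $a$ and $b$ all oscillate by at most $\eta<\delta/2$ on $[t,s]$. As long as only one boundary has been touched, the one-sided formulas give $A+B\leq2\eta$, so $b-Y$ oscillates by at most $4\eta<2\delta$. Hence $Y$ cannot touch both boundaries, and $\Delta_s\leq5\eta$. It follows that $\Delta_s\to0$ in probability, uniformly, and the moment bound completes the proof.
\end{proof}

Given a positive function $U$ on $\overline C$, we put
\begin{equation}\label{GfromU}
G_0(t):=U(t,a(t)),\qquad G_1(t):=e^{-b(t)}U(t,b(t)),
\end{equation}
and extend $U$ to all $x$ by (P1). We call $U$ \emph{invariant} on $[0,T]$, or on $[0,\infty)$, if on that time interval $U$ is non-decreasing in $x$, $e^{-x}U$ is non-increasing in $x$, and
\begin{equation}\label{inv}
U(t,x)=\E_0^{t,x}\left[e^{B_s}U(s,Y_s)\right],\qquad (t,x)\in\overline C,\ t\leq s.
\end{equation}
Since $B-L=A-Y$, equation \eqref{inv} is equivalent to
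\[e^{-x}U(t,x)=\E_1^{t,x}\left[e^{A_s}e^{-Y_s}U(s,Y_s)\right].\]
Invariance is therefore preserved by the symmetry \eqref{sym}.

\begin{lemma}\label{invariant}
Let $U$ be invariant. On each compact set, $\ln U$ has a modulus of continuity that depends only on the set and on $a$ and $b$. On the time interval in question, the functions \eqref{GfromU} are continuous and non-increasing, $U\geq g$, and {\rm(P2)} holds.
\end{lemma}

\begin{proof}
The monotonicity assumptions show that $\ln U$ is $1$-Lipschitz in $x$ and that $U\geq g$. For $(t,x)\in\overline C$ and $s\geq t$, equation \eqref{inv} gives
\[\E_0^{t,x}\left[e^{-\Delta_s}\right]\leq\frac{U(t,x)}{U(s,x)}\leq\E_0^{t,x}\left[e^{\Delta_s}\right].\]
The left-hand side is at least $1/\E_0^{t,x}[e^{\Delta_s}]$. Lemma~\ref{refl}, (P1) and the continuity of $a$ and $b$ now yield the modulus of continuity.

By \eqref{inv}, $e^{B_s}U(s,Y_s)$ is a continuous martingale. Up to time $\tau^*$ it equals $U(s,L_s)$, which proves the martingale part of (P2). By monotonicity,
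\[e^{B_s}U(s,L_s+A_s-B_s)\geq U(s,L_s),\]
so $U(t,x)\geq\E_0^{t,x}[U(s,L_s)]$ for $x\in[a(t),b(t)]$. The right-hand side has the same two monotonicity properties in $x$ as $U$, so by (P1) the inequality extends to all $x$. This proves (P2). Finally,
\[U(t,x)\geq\E_0^{t,x}[g(s,L_s)]\geq\max\{G_0(s),G_1(s)e^x\},\]
and the choices $x=a(t)$ and $x=b(t)$ give $G_i(t)\geq G_i(s)$.
\end{proof}

For $(t,x)\in\overline C$ with $t\leq T$, define
\begin{equation}\label{UT}
U_T^0(t,x):=\E_0^{t,x}\left[e^{B_T}\right],\qquad
U_T^1(t,x):=e^x\,\E_1^{t,x}\left[e^{A_T}\right].
\end{equation}
These two definitions are exchanged by the symmetry. By Lemma~\ref{refl} and the Markov property, $U_T^0$ is invariant on $[0,T]$, and hence so is $U_T^1$.

\begin{proposition}\label{exist}
Let $j\in\{0,1\}$. Every sequence $T_n\to\infty$ has a subsequence along which $U_T^j/U_T^j(0,0)$ converges locally uniformly. Each limit is the value function of some $G\in\K$. In particular, $\K\neq\emptyset$.
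\end{proposition}

\begin{proof}
By symmetry we may take $j=0$. Let $G$ be given by \eqref{GfromU} with $U=U_T^0$. At time $T$ we have $U_T^0(T,x)=\max\{1,e^{x-b(T)}\}=g(T,x)$, and $U_T^0=g$ also outside $C$. Lemma~\ref{invariant} thus gives
\[U_T^0(t,x)=\E_0^{t,x}\left[g(\tau^*\wedge T,L_{\tau^*\wedge T})\right]\leq G_0(t)+G_1(t)e^x,\]
so $U_T^0$ satisfies (P3) on $[0,T]$.

The functions $\ln(U_T^0/U_T^0(0,0))$ vanish at the origin and are equicontinuous on compact sets. The Arzel\`a--Ascoli theorem provides the subsequence. A limit $U$ of $U_T^0/U_T^0(0,0)$ is positive and satisfies (P1) and (P3). It is invariant on $[0,\infty)$, since in \eqref{inv} the variable $Y_s$ is bounded and $e^{B_s}$ is integrable. Lemma~\ref{invariant} and Proposition~\ref{char} finish the proof.
\end{proof}

\section{A comparison principle}\label{comparison}

In this section $G,\tilde G\in\K$ have value functions $V,\tilde V$, and $D:=V-\tilde V$. We follow the regions in which $D$ has a fixed sign, as in the Sturmian theory of parabolic equations (cf.\ \cite{A}). Since the boundaries are only continuous, we do not rely on smooth fit. A small shift in the space variable takes its place.

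For $t_0\geq0$, the set $\Sigma:=\overline C\cap\{t\geq t_0\}$ is homeomorphic to $[t_0,\infty)\times[0,1]$. The connected components of $\Sigma\cap\{D>0\}$ are path-connected and open in $\Sigma$, and $D$ vanishes on their boundaries relative to $\Sigma$.

\begin{lemma}\label{maxp}
Let $O$ be a component of $\Sigma\cap\{D>0\}$ that does not meet the graph of $b$. Then
\[m(t):=\sup\{D(t,x):(t,x)\in O\},\qquad\sup\emptyset:=0,\]
is non-decreasing on $[t_0,\infty)$. Consequently, a bounded component of $\Sigma\cap\{D>0\}$ or of $\Sigma\cap\{D<0\}$ meets both the graph of $a$ and the graph of $b$.
\end{lemma}

\begin{proof}
Let $t_0\leq t<T$ with $m(t)>0$, and let $Q$ be the closure of $O\cap([t,T]\times\R)$. For $\eta>0$, let $(s,x)$ be a point of the compact set $Q$ at which
\[w(s,x):=V(s,x)-\tilde V(s,x-\eta)+\eta(s+e^x)\]
is maximal. Suppose that $(s,x)\in O$ and $s<T$. Then $x<b(s)$.

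If $x=a(s)$, then $\tilde V(s,\cdot-\eta)$ is constant on $[x,x+\eta]$. Thus $w(s,\cdot)$ is strictly increasing there, which contradicts maximality. If $x>a(s)$, let $\rho$ be the exit time from a rectangle $[s,s+h]\times[x-h,x+h]\subset Q\cap C$. Up to time $\rho$, the processes $V(r,L_r)$ and $e^{L_r}$ are martingales, and $\tilde V(r,L_r-\eta)$ is a supermartingale. Hence
\[\E_0^{s,x}[w(\rho,L_\rho)]\geq w(s,x)+\eta\,\E_0^{s,x}[\rho-s]>w(s,x),\]
which is again a contradiction.

At the maximum point we therefore have $D=0$ or $s=T$, and in either case $D\leq m(T)$. Since $w\to D$ uniformly on $Q$ as $\eta\to0$, we obtain $m(t)\leq m(T)$. In particular $O$ is unbounded. The last statement follows by using the symmetry and by exchanging $G$ and $\tilde G$.
\end{proof}

\begin{proposition}\label{compare}
Let $G,\tilde G\in\K$ satisfy $G_i(\infty)\leq\tilde G_i(\infty)$ for $i=0,1$. Then either $V\leq\tilde V$ everywhere, or $G$ is a constant multiple of $\tilde G$.
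\end{proposition}

\begin{proof}
We first show that $D(t_0,\cdot)$ cannot take both signs. Suppose that
\[D(t_0,x_1)>0>D(t_0,x_2).\]
By (P1) we may take $x_1,x_2\in[a(t_0),b(t_0)]$, and by symmetry we may assume $x_1<x_2$. Let $O$ be the component of $\Sigma\cap\{D>0\}$ containing $(t_0,x_1)$, and let $O^-$ be the component of $\Sigma\cap\{D<0\}$ containing $(t_0,x_2)$.

Suppose that a path $\Gamma$ in $O$ joins $(t_0,x_1)$ to the graph of $b$, and choose $T$ larger than all times on $\Gamma$. In the topological rectangle $\Sigma\cap\{t\leq T\}$, any path from $(t_0,x_2)$ to the graph of $a$ or to the side $\{t=T\}$ intersects $\Gamma$, because the endpoints of the two paths interlace. So $O^-$ is bounded and does not meet the graph of $a$, contrary to Lemma~\ref{maxp}. Thus $O$ does not meet the graph of $b$, and the same lemma gives
\begin{equation}\label{mlower}
m(t)\geq D(t_0,x_1)>0,\qquad t\geq t_0.
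\end{equation}

Put $e_i(t):=G_i(t)-G_i(\infty)$. For $(t,x)\in O$, let $\rho:=\tau^*\wedge\inf\{s\geq t:D(s,L_s)=0\}$ under $\P_0^{t,x}$. If $\rho<\infty$, then either $D(\rho,L_\rho)=0$, or $L_\rho=a(\rho)$ and
\[D(\rho,L_\rho)=G_0(\rho)-\tilde G_0(\rho)\leq G_0(t)-\tilde G_0(\infty)\leq e_0(t).\]
Moreover, \eqref{bounds} and the assumption give $D(T,y)\leq e_0(T)+e_1(T)e^y$. By (P2),
\[D(t,x)=\E_0^{t,x}\left[D(\rho\wedge T,L_{\rho\wedge T})\right]\leq e_0(t)+e_1(T)e^x,\qquad T\geq t.\]
Letting $T\to\infty$ we get $m(t)\leq e_0(t)$. Since $e_0(t)\to0$, this contradicts \eqref{mlower}.

What we have shown applies also to the pair $G,c\tilde G$ for every $c\geq1$. The ratio $R:=V/\tilde V$ is continuous, and $R(t,\cdot)$ takes all its values on $[a(t),b(t)]$. Hence, on the relatively open set $I:=\{t\geq0:\max_xR(t,x)>1\}$, the ratio does not depend on $x$. As $V$ and $\tilde V$ both solve \eqref{pde}, it is constant on each component of $I$. By continuity $I$ is then also closed. So either $I=\emptyset$, or $I=[0,\infty)$ and $R$ is constant. In the second case $G$ is a multiple of $\tilde G$ by (P1).
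\end{proof}

We record two consequences for $G,\tilde G\in\K$:
\begin{align}
G(\infty)=(0,0)\quad&\Longrightarrow\quad G\text{ is a multiple of }\tilde G,\label{zero}\\
G(\infty)=\tilde G(\infty)\neq(0,0)\quad&\Longrightarrow\quad G=\tilde G.\label{same}
\end{align}
For \eqref{zero}, compare $G$ with $c\tilde G$, where $0<c<V(0,0)/\tilde V(0,0)$. For \eqref{same}, apply the proposition in both directions.

\section{The set of all priors and horizons}\label{all}

It remains to find out which limits $G(\infty)$ occur. Write
\[\alpha_n:=\max_{n\leq t\leq n+1}e^{a(t)},\qquad\beta_n:=\max_{n\leq t\leq n+1}e^{-b(t)}.\]

\begin{lemma}\label{diverge}
Let $G\in\K$. If $\sum\beta_n=\infty$, then $G_0(\infty)=0$. If $\sum\alpha_n=\infty$, then $G_1(\infty)=0$.
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first claim. Choose $t_n\in[n,n+1]$ with $e^{-b(t_n)}=\beta_n$, and put $M_{-1}:=0$ and $M_n:=\max_{k\leq n}(L_{t_k}-b(t_k))^+$. Then
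\[e^{M_n}V(t_n,L_{t_n}-M_n)=e^{M_{n-1}}V(t_n,L_{t_n}-M_{n-1}),\]
because if $M_n>M_{n-1}$, both sides equal $G_1(t_n)e^{L_{t_n}}$ by (P1). By (P2), the left-hand side is therefore a $\P_0$-supermartingale in $n$, with mean at most $V(0,0)$. With $y_k:=\beta_ke^{L_{t_k}}$, the lower bound in \eqref{bounds} yields
\begin{equation}\label{maxbound}
V(0,0)\geq G_0(\infty)\,\E_0\left[e^{M_n}\right]\geq G_0(\infty)\,\E_0\Big[\max_{k\leq n}y_k\Big].
\end{equation}
We have $\E_0[y_k]=\beta_k$ and
\[\E_0\left[\sqrt{y_jy_k}\right]=\sqrt{\beta_j\beta_k}\,e^{-|t_j-t_k|/8}\leq\frac{\beta_j+\beta_k}{2}\,e^{-(|j-k|-1)/8}.\]
Since $\sum y_k\leq(\max y_k)^{1/2}\sum\sqrt{y_k}$, the Cauchy--Schwarz inequality gives
\[\Big(\sum_{k\leq n}\beta_k\Big)^2\leq\E_0\Big[\max_{k\leq n}y_k\Big]\,\E_0\Big[\Big(\sum_{k\leq n}\sqrt{y_k}\Big)^2\Big]\leq c_1\,\E_0\Big[\max_{k\leq n}y_k\Big]\sum_{k\leq n}\beta_k\]
for an absolute constant $c_1$. Thus the last expectation in \eqref{maxbound} tends to infinity, which forces $G_0(\infty)=0$.
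\end{proof}

\begin{lemma}\label{converge}
Assume that $\sum(\alpha_n+\beta_n)<\infty$. As $T\to\infty$, the functions $U_T^0$ and $U_T^1$ converge locally uniformly to the value functions $U^0$ and $U^1$ of weights $G^0,G^1\in\K$ with
\[G^0(\infty)=(1,0),\qquad G^1(\infty)=(0,1).\]
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $U_T^0$. Let $c_2:=\E_0[\sup_{s\leq1}e^{L_s}]$ and $\varepsilon(t):=c_2\sum_{n\geq\lfloor t\rfloor}(\alpha_n+\beta_n)$, so that $\varepsilon(t)\to0$. Splitting time into unit intervals, we find
\begin{equation}\label{supbound}
\E_0^{t,x}\Big[\sup_{s\geq t}e^{L_s-b(s)}\Big]\leq e^x\varepsilon(t).
\end{equation}

Let $U$ be invariant and satisfy (P3) on $[0,T]$, with $G$ as in \eqref{GfromU}. Start $Y$ at $(t,b(t))$, and let $\rho$ be the minimum of $T$ and the first time at which $Y$ hits $a$. In both cases $U(\rho,Y_\rho)\leq G_0(t)+G_1(T)e^{Y_\rho}$, and $B_\rho+Y_\rho=L_\rho$. Optional sampling, \eqref{onesided} and \eqref{supbound} give
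\[G_1(t)e^{b(t)}=\E_0^{t,b(t)}\left[e^{B_\rho}U(\rho,Y_\rho)\right]\leq G_0(t)e^{b(t)}\varepsilon(t)+G_1(T)e^{b(t)}.\]
The assumptions on $U$ are preserved by the symmetry, so we have both
\begin{equation}\label{twobounds}
G_1(t)\leq G_1(T)+\varepsilon(t)G_0(t)\quad\text{and}\quad G_0(t)\leq G_0(T)+\varepsilon(t)G_1(t).
\end{equation}

Now take $U=U_T^0$, for which $G(T)=(1,e^{-b(T)})\to(1,0)$. If $\varepsilon(t)\leq1/2$, then \eqref{twobounds} gives $G_0(t)+G_1(t)\leq2(1+e^{-b(T)})$. The functions $U_T^0$ increase with $T$, they are bounded at one point, and their logarithms are equicontinuous on compact sets. Hence they converge locally uniformly. By Proposition~\ref{exist}, the limit is the value function of some $G^0\in\K$. Since $U_T^0\geq1$, passing to the limit in \eqref{twobounds} shows that $1\leq G_0^0(t)\leq1+2\varepsilon(t)$ and $G_1^0(t)\leq2\varepsilon(t)$ for large $t$.
\end{proof}

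Next we show that $G^0$ and $G^1$ correspond to different priors. The proof uses the non-crossing argument of Karlin and McGregor \cite{KM}.

\begin{lemma}\label{priors}
If $\sum(\alpha_n+\beta_n)<\infty$, then $G_1^0(0)/G_0^0(0)<G_1^1(0)/G_0^1(0)$.
\end{lemma}

\begin{proof}
For functions $U$ and $\tilde U$ that are invariant on $[0,T]$, put
\[Z(t,x,x'):=U(t,x)\tilde U(t,x')-\tilde U(t,x)U(t,x').\]
Let $Y$ and $Y'$ be independent reflected processes in state $0$, started at time $t$ from $x<x'$. The process $e^{B_s+B'_s}Z(s,Y_s,Y'_s)$ is a difference of products of independent continuous martingales, and it vanishes when $Y_s=Y'_s$. Stopping at the first meeting time gives
\begin{equation}\label{KM}
Z(t,x,x')=\E\left[e^{B_T+B'_T}Z(T,Y_T,Y'_T)1_{\{Y<Y'\text{ on }[t,T]\}}\right].
\end{equation}
For the pair $(U_T^0,U_T^1)$ we have $Z(T,y,y')=e^{y'}-e^y$ on $[a(T),b(T)]^2$, so $Z(t,x,x')\geq0$ whenever $a(t)\leq x<x'\leq b(t)$. Letting $T\to\infty$, we get the same inequality for the pair $(U^0,U^1)$, which we use from now on.

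By \eqref{bounds} and Lemma~\ref{converge}, $Z(T,y,y')\to e^{y'}-e^y$ as $T\to\infty$. Also $a(T)\to-\infty$ and $b(T)\to\infty$. We may thus fix $T>0$ such that $a(T)<-1$, $b(T)>1$ and $Z(T,-1,1)>0$. Let $a(0)<x<x'<b(0)$. With positive probability the two paths stay in $C$, do not meet, and end in given neighbourhoods of $-1$ and $1$. Hence \eqref{KM} gives $Z(0,x,x')>0$.

It follows that $U^1(0,\cdot)/U^0(0,\cdot)$ is strictly increasing on $[a(0),b(0)]$. Its values at the left and right endpoints are $G_0^1(0)/G_0^0(0)$ and $G_1^1(0)/G_1^0(0)$, which proves the claim.
\end{proof}

We can now solve the inverse problem.

\begin{theorem}\label{main}
Let $a,b:[0,\infty)\to\R$ be continuous and satisfy \eqref{ab}. There are numbers $0<\pi_-\leq\pi_+<1$ with the following properties.
\begin{itemize}
\item[\rm(i)] Given $\pi\in(0,1)$, there is a horizon (a pair of positive continuous survival functions) for which the boundary test is optimal in \eqref{problem} if and only if $\pi\in[\pi_-,\pi_+]$. For each such $\pi$ the horizon is unique.
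\item[\rm(ii)] We have $\pi_-=\pi_+$ if and only if $\sum(\alpha_n+\beta_n)=\infty$.
\item[\rm(iii)] With $U_T=U_T^0$ from \eqref{UT}, the prior $\pi=\pi_-$ and its horizon are given by
\[\frac{\pi}{1-\pi}=e^{-b(0)}\lim_{T\to\infty}\frac{U_T(0,b(0))}{U_T(0,a(0))},\]
\[F_0(t)=\lim_{T\to\infty}\frac{U_T(t,a(t))}{U_T(0,a(0))},\qquad
F_1(t)=e^{b(0)-b(t)}\lim_{T\to\infty}\frac{U_T(t,b(t))}{U_T(0,b(0))}.\]
With $U_T=U_T^1$, the same formulas give $\pi_+$ and its horizon. On $[\pi_-,\pi_+]$, the functions $(1-\pi)F_0$ and $\pi F_1$ depend affinely on $\pi$.
\item[\rm(iv)] If $\sum\beta_n=\infty$, then $F_0(\infty)=0$, and if $\sum\alpha_n=\infty$, then $F_1(\infty)=0$. If both series converge, then $F_0(\infty)=0$ exactly when $\pi=\pi_+$, and $F_1(\infty)=0$ exactly when $\pi=\pi_-$.
\end{itemize}
\end{theorem}

\begin{proof}
First assume that $\sum(\alpha_n+\beta_n)=\infty$. By symmetry we may assume $\sum\beta_n=\infty$. Let $G,\tilde G\in\K$. Lemma~\ref{diverge} gives $G_0(\infty)=\tilde G_0(\infty)=0$. If $G_1(\infty)$ or $\tilde G_1(\infty)$ vanishes, then $G$ and $\tilde G$ are proportional by \eqref{zero}. Otherwise a multiple of $\tilde G$ has the same non-zero limit as $G$, and they are proportional by \eqref{same}. Since $\K\neq\emptyset$, it is a single ray, and exactly one triple $(\pi,F_0,F_1)$ makes the test optimal. All subsequential limits in Proposition~\ref{exist} equal $1$ at the origin, so they coincide. This gives (iii), and (iv) is Lemma~\ref{diverge}.

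Now assume that $\sum(\alpha_n+\beta_n)<\infty$, and let $G\in\K$. If $G(\infty)=(0,0)$, then $G$ is a positive multiple of $G^0$ by \eqref{zero}, which is impossible because $G^0(\infty)=(1,0)$. Thus $G(\infty)=(p,q)\neq(0,0)$, and \eqref{same} gives $G=pG^0+qG^1$. Therefore
\[\K=\{pG^0+qG^1:\ p,q\geq0,\ p+q>0\}.\]
The elements with $G_0(0)+G_1(0)=1$ form a line segment whose endpoints are multiples of $G^0$ and $G^1$. The prior $\pi=G_1(0)$ is an affine function on this segment. By Lemma~\ref{priors}, its value $\pi_-$ at the first endpoint is strictly smaller than its value $\pi_+$ at the second. This proves (i) and (ii), and (iii) and (iv) follow from Lemma~\ref{converge}.
\end{proof}

\begin{remark}
The theorem implies an optimality property that involves neither a prior nor a horizon. Suppose that a test $(\tau,d)$ satisfies
\[\P_i(d=i,\ \tau\leq t)\geq\P_i(d^*=i,\ \tau^*\leq t)\qquad\text{for }i=0,1\text{ and all }t\in[0,\infty].\]
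Then equality holds for $i=0,1$ and all finite $t$. Indeed, the payoff \eqref{problem} is the integral of these probabilities against the law of $(\theta,\gamma)$. Choose that law as in the theorem. Optimality of the boundary test forces equality almost everywhere, and so on a dense set of times, since the weights are strictly decreasing (Remark~\ref{strict}). Both sides are right-continuous in $t$.
\end{remark}

\section{An example: parallel lines}

Let $a(t)=a_0+\kappa t$ and $b(t)=b_0+\kappa t$, where $a_0<0<b_0$ and $\kappa\in\R$. For $\kappa=0$ this is Wald's sequential probability ratio test. The series in \eqref{series} diverges for every $\kappa$, so there is exactly one prior and one horizon, and we can compute them.

Write $\ell=b_0-a_0$, and let $p,q>0$ solve
\begin{equation}\label{pq}
p-q=2\kappa,\qquad e^{(1+p+q)\ell}=\Big(1+\frac1p\Big)\Big(1+\frac1q\Big).
\end{equation}
Along the half-line given by the first equation, the left-hand side of the second increases to infinity and the right-hand side decreases from infinity. Hence there is exactly one solution. Put
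\[\lambda_0=\frac{q(1+p)}2,\qquad\lambda_1=\frac{p(1+q)}2=\lambda_0+\kappa,\]
and define $U(t,x)=e^{-\lambda_0t}v(x-\kappa t)$ on $\overline C$, where
\[v(y)=qe^{(1+p)(y-a_0)}+(1+p)e^{-q(y-a_0)}.\]
Then $U$ solves \eqref{pde} and $v'(a_0)=0$, and \eqref{pq} gives $v'(b_0)=v(b_0)$. The extension of $U$ by (P1) is therefore continuously differentiable. It is convex in $e^x$, and its weights $G_0(t)=v(a_0)e^{-\lambda_0t}$ and $G_1(t)=v(b_0)e^{-b_0-\lambda_1t}$ are decreasing. It\^o's formula gives (P2), and convexity gives (P3). By Proposition~\ref{char} and Theorem~\ref{main}, the test is optimal for
\[F_0(t)=e^{-\lambda_0t},\qquad F_1(t)=e^{-\lambda_1t},\qquad\frac{\pi}{1-\pi}=\frac{q}{1+q}\,e^{p\ell-a_0},\]
and for no other prior and horizon. Thus parallel straight boundaries force the horizon to be exponential, as in the examples of \cite{EW}, and their slope is the difference between the two hazard rates.

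\section{An example: horizons that do not depend on the state}

We claim that, for $a$ and $b$ as in Theorem~\ref{main}, the boundary test is optimal for some prior and some horizon with $F_0=F_1$ if and only if $a+b$ is constant. If $a+b=2x_0$, then that prior is $\pi=1/(1+e^{x_0})$.

To see this, combine the symmetry \eqref{sym} with a translation. For $x_0\in\R$, the weights $G^\sharp:=(e^{x_0}G_1,e^{-x_0}G_0)$ have value function and payoff function
\[V^\sharp(t,x)=e^{x-x_0}V(t,2x_0-x),\qquad g^\sharp(t,x)=e^{x-x_0}g(t,2x_0-x).\]
If $G\in\K$ comes from a horizon with $F_0=F_1$, then $G^\sharp=G$ for $x_0=\ln((1-\pi)/\pi)$. The set $\{V>g\}$ is then symmetric about $x_0$, so $a+b=2x_0$ by Remark~\ref{strict}. Conversely, let $a+b=2x_0$ and take any $G\in\K$. Then $G^\sharp\in\K$ by Proposition~\ref{char}. The two components of $G+G^\sharp\in\K$ have the constant ratio $e^{x_0}$, so these weights correspond to a horizon with $F_0=F_1$.

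In other words, any movement of the midpoint of two such optimal boundaries shows that the horizon carries information about the state.

\section{An example: logarithmic boundaries}

Finally, let
\[b(t)=-a(t)=\kappa\ln(2+t),\qquad\kappa>0.\]
This test stops almost surely in both states, and $\alpha_n=\beta_n=(n+2)^{-\kappa}$. By the previous example, it is optimal for $\pi=1/2$ and a horizon with $F_0=F_1$.

If $\kappa\leq1$, then this is the only prior and the only horizon, and the horizon is almost surely finite.

If $\kappa>1$, then the same test is optimal for every prior in an interval $[\pi_-,1-\pi_-]$ with $\pi_-<1/2$, each with its own horizon. For all of these priors except $1/2$, the horizon depends on the state. By Theorem~\ref{main}(iv), each of the horizons is infinite with positive probability in at least one state. In particular, no almost surely finite horizon makes the test optimal when $\kappa>1$, whatever the prior.

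\end{document}
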